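# Online Differentially Private Coresets and Consistent Clustering on Adaptive Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $k$-means and $k$-median on a stream of sensitive points, with a release after every arrival. Cohen et al. (2026) convert such a stream into a differentially private (DP) stream that is a *semi-coreset* of it. Their conversion has constant distortion and additive error $\tilde O(k^{2.5}\sqrt d/\varepsilon)$, provided that the input is fixed in advance. We give a conversion whose output is a *true coreset* of every prefix, consists of $\tilde O(k)$ weighted points, and stays accurate when the input is chosen *adaptively*. For constant distortion it has the nearly optimal additive error $\tilde O(k\sqrt d/\varepsilon)$, and the leading term of its running time is $\tilde O(nkd)$. Distortion $1+\zeta$ is possible in polynomial time with an extra $\tilde O(k^{O_\zeta(1)}/\varepsilon)$ in the error, and in exponential time without it. Consequently, any offline $\alpha$-approximation yields a private online $(1+\zeta)\alpha$-approximation that changes $\tilde O(k)$ centers in total, against adaptive adversaries.

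## 1 Introduction

Differential privacy [DMNS06] bounds the effect of any one record on what an algorithm publishes. It is particularly demanding when records keep arriving and the published answer must be kept current.

We study this setting for *$(k,p)$-clustering*. Given a multiset $X$ in a ball of diameter one in $\mathbb R^d$, the task is to choose $k$ centers $C$ minimizing $\mathrm{cost}_X(C)=\sum_{x\in X}\mathrm{dist}(x,C)^p$. The exponent $p\ge1$ is a constant: $p=1$ gives $k$-median and $p=2$ gives $k$-means. An online algorithm receives $x_1,\dots,x_n$ and publishes centers $C_t$ for the first $t$ points at step $t$.

**DP Clustering.** Offline, the best additive error compatible with a constant ratio is about $k\sqrt d$ for approximate DP and $kd$ for pure DP [NCX21, PTU24]. The first online algorithms are due to [EMZ23, DHS24]. Cohen et al. [CDG+26] gave an efficient one with error $\tilde O(k^{2.5}\sqrt d/\varepsilon)$. Andersson et al. [AACH26] then reached $\tilde O(k\sqrt d/\varepsilon)$, even with deletions, using space linear in the number of points. These accuracy guarantees are all for streams fixed in advance.

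**Private Coresets.** The main theorem of [CDG+26] produces more than centers. It produces a private insertion-only stream on which any online clustering algorithm can be run. That stream is a semi-coreset, so it may understate a cost by a multiple of the optimum. For example, it may assign cost zero to a solution although every solution is expensive. The authors ask for a true online coreset, for distortion $1+o(1)$, for a better dependence on $k$, and for accuracy on adaptive streams. Offline private coresets go back to Feldman et al. [FFKN09], whose constructions take exponential time. Assuming one-way functions, distortion $1\pm\Theta(1/d^2)$ is not achievable efficiently [GGK+26].

**Consistency and Adaptivity.** A sequence of solutions is *$m$-consistent* if $\sum_t|C_t\setminus C_{t-1}|\le m$ [LV17]. Without privacy, nearly optimal consistency $\tilde O(k)$ is achievable with a constant ratio [FLNS21], and with ratio $(1+\zeta)\alpha^2$ from an offline $\alpha$-approximation [CJWZ25]. Non-private streaming algorithms for adaptive inputs are studied in [BHM+21, GJK+26]. However, Meyerson's sketch [Mey01], on which [CDG+26] is built, loses a factor growing with the aspect ratio on such inputs [CGMS26].

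### 1.1 Our Contributions

We answer the four questions above. The informal statements here are for approximate DP and constant $\zeta>0$. For pure DP, replace $\sqrt d$ by $d$.

**Theorem 1 (Informal version of Corollary 15).** *Every polynomial-time offline $\alpha$-approximation yields a polynomial-time, $\tilde O(k)$-consistent, DP online algorithm with ratio $(1+\zeta)\alpha$ and additive error $\tilde O((k\sqrt d+k^{O_\zeta(1)})/\varepsilon)$ on adaptive streams. The error drops to $\tilde O(k\sqrt d/\varepsilon)$ if we allow either a constant ratio or exponential time.*

**Table 1.** Online DP $k$-means for constant $\varepsilon,\zeta$, omitting polylogarithmic factors. A dash means that the main theorem gives no such guarantee. Only [DHS24, AACH26] support deletions.

| Algorithm | Ratio | Additive error | Time | Consistency | Adaptive accuracy |
|---|---|---|---|---|---|
| [EMZ23] | $O(1)$ | $k^{2.5}d^{3.51}$ | $n(kd)^{O(1)}$ | – | – |
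| [DHS24] | $(1+\zeta)\alpha$ | $k\sqrt d+k^{O(1)}$ | $n^{O(\log k)}d^{O(1)}$ | – | – |
| [CDG+26] | $O(1)$ | $k^{2.5}\sqrt d$ | $ndk^2+(kd)^{O(1)}$ | $k$ | – |
| [AACH26] | $(1+\zeta)(4\alpha+1)$ | $k\sqrt d$ | $n(kd)^{O(1)}$ | – | – |
| This paper (a) | $O(1)$ | $k\sqrt d$ | $ndk+(kd)^{O(1)}$ | $k$ | yes |
| This paper (b) | $(1+\zeta)\alpha$ | $k\sqrt d+k^{O(1)}$ | $n(kd)^{O(1)}$ | $k$ | yes |
| This paper (c) | $1+\zeta$ | $k\sqrt d$ | exponential | $k$ | yes |

Theorem 1 follows by post-processing from our main result.

**Theorem 2 (Informal version of Theorem 7).** *A DP online algorithm can turn an adaptive stream into a stream of $\tilde O(k)$ weighted insertions that is, with high probability, a true coreset of the input at all times. It can achieve:*

- *(a) constant distortion and error $\tilde O(k\sqrt d/\varepsilon)$, in polynomial time;*
- *(b) distortion $1+\zeta$ and error $\tilde O((k\sqrt d+k^{O_\zeta(1)})/\varepsilon)$, in polynomial time;*
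- *(c) distortion $1+\zeta$, or even $1+1/\log n$, and error $\tilde O(k\sqrt d/\varepsilon)$, in exponential time.*

*In each case the space depends only polylogarithmically on $n$.*

Part (a) alone strengthens the semi-coreset theorem of [CDG+26] in the type of summary, the adversary, the error and the running time. By the offline lower bounds, the errors in (a) and (c) have nearly optimal dependence on $k$ and $d$.

### 1.2 Technical Overview

**Rings.** Following [CDG+26], we sample input points and privately open centers, which we call *anchors*, near dense balls of samples. We make two changes. First, we run the dense-ball routine on dyadic blocks of samples, so that a sample enters only $O(\log n)$ calls. This is the tree device of [DNPR10, CSS11], also used for clustering in [AACH26]. Second, each distance scale has its own sampling rate, inversely proportional to the number of points seen at that scale. No guess of the optimum is needed. The analysis uses only balls centered at earlier input points, which lets it handle adaptivity. The outcome is a partition of the stream into $\tilde O(k)$ *rings* in the sense of Chen [Che09].

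**Restoring the Lost Cost.** Moving points to their anchors erases the cost inside each ring, which is why it gives only a semi-coreset. For (a), we instead spread each ring's weight over a scaled copy of a fixed template. If $k$ centers served these copies too cheaply, then $O(k\log n)$ centers would serve the input more cheaply than the guarantee on the anchors permits.

**Distortion $1+\zeta$.** Distant centers are sensitive only to ring weights. Nearby centers give a bounded family of queries at each scale. We therefore replace each batch of points at one scale by synthetic points, while continual counters set the ring weights. For (c), we use private multiplicative weights [HLM12] with a fresh random projection in each round. For (b), we reduce the dimension by PCA, as in [FSS20], and average within the cells of a random projection, as in [GKM20, CGKM21]. A tensor inequality shows that one projection works for *all* center sets simultaneously, once the variance removed by averaging is put back.

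**Consistency.** We thin the synthetic stream to $\tilde O(k)$ insertions by online ring sampling [WZZ23]. We then run a clustering algorithm based on the well-separated pairs of [FLNS21, CJWZ25].

## 2 Preliminaries

The domain is $U=\mathcal B(0,1/2)\subset\mathbb R^d$. We assume $n\ge\max\{2,k\}$, $\varepsilon\in(0,1)$, $\delta\in[0,1/2)$, $\gamma\in(0,1/2)$ and $\zeta\in(0,1/4]$. Put
$$L=\lceil\log_2n\rceil,\qquad \sigma=\begin{cases}\sqrt d/\varepsilon&\delta>0,\\ d/\varepsilon&\delta=0,\end{cases}\qquad \Lambda=\frac{kd}{\varepsilon}\log\frac n{\gamma\delta}.$$
The notation $\tilde O$ hides a fixed power of $\log(nd/(\varepsilon\delta\gamma))$. When $\delta=0$, it is dropped from all logarithms. Constants may depend on $p$. Real arithmetic and draws from standard distributions take unit time.

We use two martingale bounds. If $\omega_t\in[0,1]$ has conditional mean $\lambda_t$ given the past, then with probability $1-2e^{-a}$, all prefixes satisfy
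$$\sum\omega_t\le2\sum\lambda_t+a,\qquad \sum\lambda_t\le2\sum\omega_t+2a.\tag{1}$$
This is Ville's inequality for the supermartingales $\exp\sum(\omega_t-2\lambda_t)$ and $\exp\sum(\lambda_t/2-\omega_t)$. Freedman's inequality [Fre75] says that a martingale with increments bounded by $b$ and total conditional variance at most $v$ stays within $O(\sqrt{va}+ba)$ of its start with probability $1-2e^{-a}$.

### 2.1 (Online) $(k,p)$-Clustering and Coresets

Each $x_t$ lies in $U\cup\{\perp\}$, where $\perp$ means that no point arrives. An *adaptive adversary* chooses $x_t$ after seeing all earlier outputs. Unless stated otherwise, $C$ ranges over nonempty subsets of $U$ of size at most $k$. Costs of weighted sets are weighted sums, and $\mathrm{opt}_X=\min_C\mathrm{cost}_X(C)$.

**Definition 3 (Coreset).** $\tilde X$ is a *$(\kappa,\beta)$-coreset* of $X$ if, for every $C$,
$$\mathrm{cost}_X(C)/\kappa-\beta\le\mathrm{cost}_{\tilde X}(C)\le\kappa\,\mathrm{cost}_X(C)+\beta.$$

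A semi-coreset [EMZ23] may subtract a further $\eta_1\mathrm{opt}_X$ on the left. An *insertion* adds a point of $U$ with a positive integer multiplicity and is never retracted. We write $X_{\le t}$ and $\tilde X_{\le t}$ for the input and output multisets after step $t$.

### 2.2 Consistent Clustering

The following non-private result holds for every input sequence, and hence for adaptive ones. Proofs for this section are in Appendix A.

**Theorem 4.** *Given an offline $\alpha$-approximation for weighted inputs, one can maintain a $(1+\zeta)\alpha$-approximation under $m$ weighted insertions with consistency $k+m(\zeta^{-1}\log 2m)^{O(1)}$. The algorithm calls the solver $m$ times, and is otherwise deterministic and polynomial-time.*

### 2.3 Dense Balls

We need a dense-ball routine whose threshold does not grow polynomially with the input size.

**Lemma 5 (Dense Balls).** *There is an integer $\tau=\tilde O(\sigma)$, with $\tau\ge\sigma$, such that for $2\le N\le n$ and $\rho\in[1/(256n),1]$ some $(\varepsilon,\delta)$-DP algorithm has the following property. Given a multiset $S\subset U$ with $|S|\le N$, with probability $1-\gamma$ it outputs $\tilde O(|S|/\tau)$ points of $U$, and every $c\in U$ with $|S\cap\mathcal B(c,\rho)|\ge\tau$ is within $63\rho$ of one of them. On such inputs its time and space are $(N\Lambda)^{O(1)}$. It never outputs more than $(N\Lambda)^{O(1)}$ points.*

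### 2.4 DP and Continual Counting

We use the adaptive privacy game of [JRSS23], as does [CDG+26]. The adversary chooses the stream adaptively and designates one step as a challenge. The challenge point is delivered in one world and replaced by $\perp$ in the other. The algorithm is $(\varepsilon,\delta)$-DP if the adversary's views in the two worlds satisfy the usual $(\varepsilon,\delta)$ inequalities. For one-shot mechanisms, neighboring inputs differ by adding or removing a record.

**Lemma 6 (Few Calls).** *Suppose an algorithm turns each $x_t\ne\perp$ into a record determined by $t$, $x_t$, data-independent coins and earlier answers. Its outputs post-process the answers of one-shot $(\varepsilon/J,\delta/J)$-DP calls, whose schedule and parameters depend only on earlier answers. Suppose that whether a record enters a call depends only on that record and earlier answers, and that no record can enter more than $J$ calls. Then the algorithm is $(\varepsilon,\delta)$-DP.*

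We implement counters by such calls [DNPR10, CSS11]. At the end of each dyadic time interval, we release its counts with Laplace noise. A prefix count is estimated by adding at most $L+1$ of these values. Rounding and taking a running maximum makes the estimates nonnegative, integral and nondecreasing. If each record affects $O(1)$ counters and there are at most $(n\Lambda)^{O(1)}$ counters, then all errors are at most $E=\tilde O(1/\varepsilon)$ with probability $1-\gamma$.

## 3 Private Coreset Construction

**Theorem 7 (DP Online Coreset).** *For each item below there is an online $(\varepsilon,\delta)$-DP algorithm such that the following holds with probability $1-\gamma$ against every adaptive adversary. The algorithm makes $\tilde O(k)\zeta^{-O(1)}$ insertions, $\tilde X_{\le t}$ is a $(\kappa,\beta)$-coreset of $X_{\le t}$ for every $t$, and the stated resource bounds hold.*

- **(a)** *$\kappa=O(1)$ and $\beta=\tilde O(k\sigma)$. The time is $\tilde O(nkd)+\Lambda^{O(1)}$ and the space is $\Lambda^{O(1)}$. Here $\zeta$ is a fixed constant.*
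- **(b)** *$\kappa=1+\zeta$ and $\beta=\tilde O(k\sigma\zeta^{-O(1)}+F/\varepsilon)$, where $F=(2k)^{\zeta^{-O(1)}}$. The time is $n(F\Lambda)^{O(1)}$ and the space is $(F\Lambda)^{O(1)}$.*
- **(c)** *$\kappa=1+\zeta$ and $\beta=\tilde O(k\sigma)\zeta^{-O(1)}$. The time is $n\exp((\Lambda/\zeta)^{O(1)})$ and the space is $(\Lambda/\zeta)^{O(1)}$.*

Every private call in this section uses parameters $(\varepsilon/J,\delta/J)$ with $J=2L+3$. This affects only the factors hidden by $\tilde O$.

### 3.1 From Dense Balls to Rings: The Private Sketch

The *scales* are $1,\frac12,\dots,2^{-L}$. A *ring* is a pair $(u,r)$ consisting of an anchor and a scale.

Let $a=\Theta(\log(n/\gamma))$ be sufficiently large. Let $E\ge a$ be an integer bound on the counter error, and let $\tau$ be the threshold of Lemma 5, both for failure probability $e^{-a}$. Put
$$k'=(2L+3)k,\quad \tau'=(L+1)\tau+2E,\quad M=8k'\tau',\quad N=\min\{n,3M(L+1)\}.$$
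In particular, $M=\tilde O(k\sigma)$.

> **Algorithm 1: Private Sketch.** Start with the anchor set $R=\{0\}$. At step $t$:
>
> 1. If $x_t\ne\perp$, let $u_t$ be its nearest anchor and let $r_t$ be the smallest scale with $r_t\ge\|x_t-u_t\|$. Assign $x_t$ permanently to the ring $(u_t,r_t)$. Store it as a *sample* with probability $\lambda_t=M/(M+e_{r_t}(t-1))$.
> 2. Update three families of private counters: $e_{u,r}(t)$ for the points in each ring, $e_r(t)$ for the points at each scale, and $s_r(t)$ for the samples at each scale.
> 3. For each $r$ such that $s_r$ has just increased, close the current *segment* of scale-$r$ samples. If it is the $j$th segment, then for each dyadic interval of segment indices ending at $j$, apply Lemma 5 with $\rho=r/128$ to the samples in those segments. Add the results to $R$.

The anchors and counters are answers of private calls. The samples and ring assignments stay hidden. Let $n_{u,r}(t)$ and $n_r(t)$ be the true counts, and let $W_t=\sum_r r^pn_r(t)$.

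**Lemma 8 (Sketch Guarantee).** *With probability $1-\gamma$ against an adaptive adversary, all counters are $E$-accurate, each scale has at most $N$ samples, and there are at most $K=\tilde O(k)$ rings. Moreover, for every $t$ and every $C\subset U$ with $1\le|C|\le k'$,*
$$W_t\le A\,\mathrm{cost}_{X_{\le t}}(C)+5M,\qquad A=2\cdot256^p.\tag{2}$$

*Proof.* Apply (1) to the sampling indicators at each scale. For each scale $r$ and each $s\le n$ with $x_s\neq\perp$, apply it also to the scale-$r$ points that arrive at or after time $s$ and lie in $\mathcal B(x_s,r/128)$. This is legitimate because membership is known before the sampling coin is tossed.

Each dense-ball call draws its randomness after its input is fixed. By a union bound we may thus assume that all these instances of (1) hold, that the counters are accurate, and that every call on at most $N$ points succeeds.

*Sizes.* The $j$th point of a scale has $\lambda_t\le M/(M+j-1-E)\le M/j$. A scale therefore has at most $2M(1+\ln n)+a$ samples, and hence at most $N$. Each sample enters at most $L+1$ calls. The number of anchors is thus $1+\tilde O(N/\tau)=\tilde O(k)$.

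*Samples in a ball.* Fix $r>2^{-L}$ and let $\rho=r/128$. We claim that a ball of radius $\rho$ centered in $U$ receives at most $\tau'$ samples of scale $r$.

At the end of any step, at most $2E$ samples lie outside closed segments. Once the ball has $\tau'$ samples, at least $(L+1)\tau$ of them lie in closed segments. These segments form at most $L+1$ processed dyadic intervals, and one of the intervals contains $\tau$ of the samples. So some anchor is within $63\rho$ of the ball's center. Later points of the ball are within $64\rho=r/2$ of that anchor and have a smaller scale. This proves the claim.

*Cost.* Fix $t$ and $C$. Call a scale-$r$ point of $X_{\le t}$ *close* if it is within $\rho/2$ of $C$. All points close to one center lie in $\mathcal B(x_s,\rho)$, where $x_s$ is the first of them. By the claim and (1), their sampling probabilities sum to at most $2\tau'+2a\le4\tau'$. Over all centers, the sum is at most $M/2$.

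Every scale-$r$ point so far had $1/\lambda\le2+n_r(t)/M$. Hence at most $M+n_r(t)/2$ points are close. It follows that $n_r(t)$ is at most $2M$ plus twice the number of scale-$r$ points that are not close. Each such point costs more than $(r/256)^p$.

Multiply by $r^p$ and sum, using $\sum_rr^p\le2$. The smallest scale contributes at most $1$ to $W_t$, and (2) follows. ∎

From now on, we work on the event of Lemma 8.

### 3.2 From Rings to a Coreset with Constant Distortion

Fix a constant $\eta\le1/8$ with $A(20\eta)^p\le1/2$. We first construct a *template* $P\subset U$ with pairwise distances greater than $\eta$, such that either $|P|=3k$, or $|P|<3k$ and $P$ is a $2\eta$-cover of $U$.

Let $d'=\min\{d,\lceil\log_23k\rceil\}$. Take an $\eta$-cover of size $2^{O(d')}$ of a central $d'$-dimensional section of $U$. Greedily select points of this cover at pairwise distance greater than $\eta$, stopping at $3k$ points. If fewer are selected, they form a $2\eta$-cover of the section. By volume, $3k>|P|\ge(4\eta)^{-d'}\ge2^{d'}$, which forces $d'=d$.

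Define $P_{u,r}=(1-r)u+rP\subset U\cap\mathcal B(u,r)$. For each unit increase of $e_{u,r}$, append to a weighted stream $Y$ one unit of weight, spread uniformly over $P_{u,r}$.

**Lemma 9.** *At all times, $Y$ is an $(O(1),\tilde O(k\sigma))$-coreset of $X=X_{\le t}$.*

*Proof.* Define $Y^\circ$ like $Y$, but with the true counts. Their costs differ by at most $KE$, so it suffices to treat $Y^\circ$. Every input point of ring $(u,r)$ is within $2r$ of every point of $P_{u,r}$. Therefore
$$\mathrm{cost}_{Y^\circ}(C)=O(\mathrm{cost}_X(C)+W_t),\qquad \mathrm{cost}_X(C)=O(\mathrm{cost}_{Y^\circ}(C)+W_t).$$
In view of (2), it remains to show $W_t=O(\mathrm{cost}_{Y^\circ}(C)+M)$.

Call a ring *crowded* if at least half of $P_{u,r}$ is within $\eta r/2$ of $C$. An uncrowded ring contributes at least $n_{u,r}(\eta r/2)^p/2$ to $\mathrm{cost}_{Y^\circ}(C)$. By the triangle inequality, the input points of uncrowded rings thus have total cost $O(\mathrm{cost}_{Y^\circ}(C))$ under $C$.

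A crowded ring has at least $|P|/2$ distinct centers in $\mathcal B(u,2r)$. If such a ring exists, then $|P|\le2k$, so $P$ is a $2\eta$-cover of $U$.

At each scale $r$, choose a maximal family of crowded rings whose anchors are pairwise more than $4r$ apart. It has at most $2k/|P|$ members. Every input point of a crowded ring at this scale lies in $\mathcal B(u,5r)=u+10rU$ for some member $(u,r)$. It is therefore within $20\eta r$ of $u+10rP$.

Add all these sets $u+10rP$, projected onto $U$, to $C$. The resulting set $C'$ has at most $k+2k(L+1)=k'$ points, and
$$\mathrm{cost}_X(C')\le(20\eta)^pW_t+O(\mathrm{cost}_{Y^\circ}(C)).$$
Applying (2) to $C'$ gives $W_t\le W_t/2+O(\mathrm{cost}_{Y^\circ}(C)+M)$. ∎

### 3.3 From Rings to a Coreset with Distortion $1+\zeta$

A *labeled set* $Y$ is a finite weighted collection of points $y\in U$, each carrying a ring $(u,r)$ with $\|y-u\|\le2r$. The input is a labeled set. Write $Y(u,r)$ and $Y(r)$ for the weights of a ring and a scale. Write $Y_r(g)$ for the weighted sum of $g$ over scale $r$, and put $W(Y)=\sum_rr^pY(r)$. Define
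$$\xi=\zeta^{p+1},\qquad g_{C,r}(y)=\min\{1,\zeta\,\mathrm{dist}(y,C)/r\}^p.$$
The function $g_{C,r}$ takes values in $[0,1]$ and is $(p/r)$-Lipschitz.

**Lemma 10 (Comparison).** *Suppose labeled sets $Y,Y'$ satisfy:*

1. *$|Y(u,r)-Y'(u,r)|\le O(\xi)Y(u,r)+\Delta_{u,r}$ for all rings, where $\Delta_{u,r}\ge0$ and $\sum\Delta_{u,r}\le\Delta$;*
2. *$|Y_r(g_{C,r})-Y'_r(g_{C,r})|\le O(\xi)Y(r)+\Delta$ for all $r$ and $C$.*

*Then, for every $C$,*
$$|\mathrm{cost}_Y(C)-\mathrm{cost}_{Y'}(C)|\le O(\zeta)\big(\mathrm{cost}_Y(C)+W(Y)\big)+O(\zeta^{-p}\Delta).$$

*Proof.* At scale $r$, write $\mathrm{dist}(y,C)^p=(r/\zeta)^pg_{C,r}(y)+h(y)$, where $h(y)=(\mathrm{dist}(y,C)^p-(r/\zeta)^p)_+$. By condition 2, the first terms differ in total by $O(\zeta)W(Y)+O(\zeta^{-p}\Delta)$.

Let $y$ carry the ring $(u,r)$, and put $D_u=\mathrm{dist}(u,C)$. Both $h(y)$ and $h(u)$ vanish unless $D_u\ge r/\zeta-2r\ge r/(2\zeta)$. In that case $\|y-u\|\le4\zeta D_u$. So in all cases $|h(y)-h(u)|=O(\zeta)D_u^p$.

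Since $h(u)\le D_u^p\le1$, condition 1 bounds the total difference of the second terms by $O(\zeta)\sum Y(u,r)D_u^p+O(\Delta)$. Finally, $\sum Y(u,r)D_u^p=O(\mathrm{cost}_Y(C)+W(Y))$ by the triangle inequality. ∎

**Definition 11 (Refiner).** A *refiner* is a one-shot DP mechanism. Its public input is a scale $r$, a set $R$ of anchors and a batch size $B$. Its private input is a multiset $S\subset U$, in which each $x$ carries an anchor $u(x)\in R$ within distance $r$. For each $u\in R$ it outputs a finitely supported distribution $\nu_u$ on $U\cap\mathcal B(u,2r)$. It has *threshold* $B_0$ if, whenever $|R|\le K$, $B\ge B_0$ and $B/2\le|S|\le2B$, the quantity
$$\mathrm{err}=\sup_C\Big|\sum_{x\in S}\big(g_{C,r}(x)-\nu_{u(x)}(g_{C,r})\big)\Big|$$
has expectation $O(\xi)B$. Here $\nu(g)$ is the mean of $g$ under $\nu$.

**Lemma 12 (Two Refiners).** *Refiners with the following parameters exist.*

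1. *Threshold $\tilde O(k\sigma\zeta^{-O(1)}+F/\varepsilon)$, with support size, time and space $(BF\Lambda)^{O(1)}$.*
2. *Threshold $\tilde O(k\sigma)\zeta^{-O(1)}$, with support size and space $(B\Lambda/\zeta)^{O(1)}$ and time $\exp((B\Lambda/\zeta)^{O(1)})$.*

The proof is in Appendix B. Fix either refiner and set $B=\lceil\max\{B_0,KE/\xi\}\rceil$.

> **Algorithm 2: Batched Refinement.** For each scale $r$, let $t'$ be the time of its last batch, initially $0$. As soon as $e_r(t)-e_r(t')\ge B$:
>
> 1. Run the refiner on the scale-$r$ points that arrived in $(t',t]$, and empty this buffer.
> 2. For each anchor $u$, append to $Y$ the weight $e_{u,r}(t)-e_{u,r}(t')$, distributed as $\nu_u$ and labeled $(u,r)$.

**Lemma 13.** *Except with additional probability $\gamma$, at all times and for all $C$,*
$$|\mathrm{cost}_{X_{\le t}}(C)-\mathrm{cost}_Y(C)|\le O(\zeta)\,\mathrm{cost}_{X_{\le t}}(C)+\tilde O(M+\zeta^{-p}B).$$

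*Proof.* Each batch has between $B-2E\ge B/2$ and $B+2E+1\le2B$ points. At most $2B$ points per scale are waiting.

The weights given to a ring telescope to $e_{u,r}(t')$. So condition 1 of Lemma 10 holds for $X_{\le t}$ and $Y$, with $\Delta=KE+2B(L+1)$.

Fix a scale. Apply (1) to the values $\mathrm{err}/(2B)\in[0,1]$ of successive batches, defined as zero when the size hypotheses of Definition 11 fail. Each call uses fresh randomness, so the conditional means are $O(\xi)$. Hence, for all $j$ simultaneously, the first $j$ batches have total error $O(\xi)jB+2Ba$.

Using noisy ring weights adds at most $2KE\le2\xi B$ per batch, and the waiting points add at most $2B$. Since $jB\le2n_r(t)$, condition 2 holds with $\Delta=\tilde O(B)$. Now apply Lemma 10 and (2). ∎

### 3.4 Putting Things Together

The last ingredient makes the stream short and its weights integral. It is also proved in Appendix B.

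**Lemma 14 (Thinning).** *Let $Y$ be an adaptive stream of at most $n'$ labeled points with weights in $(0,1]$, using at most $K$ rings, where $\log n'=\tilde O(\zeta^{-O(1)})$. An online algorithm, using $O(d)$ time per point and $O(K+L+d)$ space, outputs a stream $\tilde X$ with the following property. With probability $1-\gamma$, it makes $\tilde O(k)\zeta^{-O(1)}$ insertions, and at all times and for all $C$,*
$$|\mathrm{cost}_Y(C)-\mathrm{cost}_{\tilde X}(C)|\le O(\zeta)\big(\mathrm{cost}_Y(C)+W(Y)\big)+\tilde O(k)\zeta^{-O(1)}.$$

*Proof of Theorem 7.* Run Algorithm 1. Produce $Y$ as in §3.2 for (a), and by Algorithm 2 with the first or second refiner for (b) or (c), respectively. Feed $Y$ to Lemma 14 one unit of weight at a time, listing the weighted support of the corresponding distribution. The total weight is at most $n+KE$, so the hypothesis on $n'$ holds.

*Privacy.* The record of $x_t$ consists of $t$, $x_t$, its ring and its sampling bit. We generate the bit by comparing $\lambda_t$ with an independent uniform number. The record enters at most $L+1$ counting calls, $L+1$ dense-ball calls and one refiner call. Segments and batches are determined by the released counters. So Lemma 6 applies with $J=2L+3$.

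*Accuracy.* We have $Y(u,r)\le n_{u,r}(t)+E$. Hence (2) gives $W(Y)=O(\mathrm{cost}_{X_{\le t}}(C))+\tilde O(k\sigma)$ for every $C$. For (a), combine Lemmas 9 and 14, taking $\zeta$ small compared with the reciprocal of the distortion in Lemma 9. For (b) and (c), combine Lemmas 12, 13 and 14. Rescale $\zeta$ and $\gamma$ by constants.

*Efficiency.* Finding anchors and updating counters takes $\tilde O(kd)$ time per step. There are $O(L(N+E))$ dense-ball calls, and $N=\Lambda^{O(1)}$. In (a), the thinning step receives at most $3k(n+KE)$ points. In (b) and (c), we store $O(LB)$ waiting points and call the refiner at most $n$ times. The stated bounds follow. ∎

## 4 From DP Coreset to DP Consistent Clustering

**Corollary 15.** *Fix an offline $\alpha$-approximation with $\alpha=O(1)$, and let $(\kappa,\beta)$ be as in any item of Theorem 7. There is an $(\varepsilon,\delta)$-DP online algorithm that is $\tilde O(k)\zeta^{-O(1)}$-consistent and, with probability $1-\gamma$ against every adaptive adversary, satisfies*
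$$\mathrm{cost}_{X_{\le t}}(C_t)\le(1+\zeta)\kappa^2\alpha\,\mathrm{opt}_{X_{\le t}}+O(\beta)\qquad\text{for all }t.$$
*Beyond the resources of Theorem 7, it uses $(\Lambda/\zeta)^{O(1)}$ time and space, and $\tilde O(k)\zeta^{-O(1)}$ solver calls on that many weighted points.*

*Proof.* Run Theorem 4 on $\tilde X$, ignoring insertions beyond the bound in Theorem 7. This is post-processing, and the consistency bound always holds. On the success event of Theorem 7,
$$\mathrm{cost}_{X_{\le t}}(C_t)\le\kappa\big(\mathrm{cost}_{\tilde X_{\le t}}(C_t)+\beta\big)\le\kappa\big((1+\zeta)\alpha(\kappa\,\mathrm{opt}_{X_{\le t}}+\beta)+\beta\big).\qquad∎$$

Rescaling $\zeta$ gives Theorem 1. A randomized solver also works if it is amplified and given fresh coins at each call. The last row of Table 1 uses a solver that enumerates all partitions of the coreset.

## 5 Conclusion and Open Questions

A sensitive stream can be replaced online by a short private stream that preserves every clustering cost, even when the input reacts to the output. Three questions remain.

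- **Efficiency at distortion $1+\zeta$.** Our polynomial-time error is nearly optimal only when $d\ge k^{O_\zeta(1)}$ or $k$ is polylogarithmic. How far can the exponent in $F$ be reduced?
- **Running time.** We have not improved the form of the additive $\Lambda^{O(1)}$ term. Can it be made nearly linear in $k$?
- **Deletions.** Our construction handles insertions only. Do the fully dynamic guarantees of [AACH26] extend to adaptive streams?

## References

- [AACH26] Andersson, Aryanfard, Chaturvedi, Henzinger. Differentially private fully-dynamic $(k,z)$-clustering with near-optimal additive error. arXiv:2612.43976.
- [Ach03] Achlioptas. Database-friendly random projections. JCSS 2003.
- [BHM+21] Braverman, Hassidim, Matias, Schain, Silwal, Zhou. Adversarial robustness of streaming algorithms through importance sampling. NeurIPS 2021.
- [BPS09] Ben-David, Pál, Shalev-Shwartz. Agnostic online learning. COLT 2009.
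- [CDG+26] Cohen, Doroshenko, Ghazi, Kamath, Knop, Kumar, Leeman, Manurangsi, Sealfon, Swanberg. Online differentially private consistent clustering. arXiv:2608.27896.
- [CGKM21] Chang, Ghazi, Kumar, Manurangsi. Locally private $k$-means in one round. ICML 2021.
- [CGMS26] Cohen, Gribelyuk, Manurangsi, Stemmer. Tight bounds on the cost of adaptivity for the Meyerson sketch. arXiv:2609.06669.
- [Che09] Chen. On coresets for $k$-median and $k$-means clustering in metric and Euclidean spaces and their applications. SICOMP 2009.
- [CJWZ25] Chan, Jiang, Wu, Zhao. Online clustering with nearly optimal consistency. ICLR 2025.
- [CSS11] Chan, Shi, Song. Private and continual release of statistics. TISSEC 2011.
- [DHS24] Dupré la Tour, Henzinger, Saulpic. Making old things new: a unified algorithm for differentially private clustering. ICML 2024.
- [DMNS06] Dwork, McSherry, Nissim, Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.
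- [dN25] d'Orsi, Novikov. On purely private covariance estimation. arXiv:2510.26717.
- [DNPR10] Dwork, Naor, Pitassi, Rothblum. Differential privacy under continual observation. STOC 2010.
- [DRV10] Dwork, Rothblum, Vadhan. Boosting and differential privacy. FOCS 2010.
- [DTTZ14] Dwork, Talwar, Thakurta, Zhang. Analyze Gauss. STOC 2014.
- [EMZ23] Epasto, Mukherjee, Zhong. Differentially private clustering in data streams. arXiv:2307.07449.
- [FFKN09] Feldman, Fiat, Kaplan, Nissim. Private coresets. STOC 2009.
- [FLNS21] Fichtenberger, Lattanzi, Norouzi-Fard, Svensson. Consistent $k$-clustering for general metrics. SODA 2021.
- [Fre75] Freedman. On tail probabilities for martingales. Ann. Probab. 1975.
- [FSS20] Feldman, Schmidt, Sohler. Turning big data into tiny data. SICOMP 2020.
- [GGK+26] Ghazi, Guzmán, Kamath, Knop, Kumar, Manurangsi. Computational hardness of private coreset. arXiv:2602.17488.
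- [GJK+26] Guo, Jiang, Krauthgamer, Woodruff, Xie, Zhou. Adversarially robust streaming algorithms for $(k,z)$-clustering. arXiv:2611.07678.
- [GKK+24] Ghazi, Kamath, Kumar, Manurangsi, Sealfon. Individualized privacy accounting via subsampling with applications in combinatorial optimization. ICML 2024.
- [GKM20] Ghazi, Kumar, Manurangsi. Differentially private clustering: tight approximation ratios. NeurIPS 2020.
- [HLM12] Hardt, Ligett, McSherry. A simple and practical algorithm for differentially private data release. NeurIPS 2012.
- [JRSS23] Jain, Raskhodnikova, Sivakumar, Smith. The price of differential privacy under continual observation. ICML 2023.
- [JXZ16] Jiang, Xie, Zhang. Wishart mechanism for differentially private principal components analysis. AAAI 2016.
- [LV17] Lattanzi, Vassilvitskii. Consistent $k$-clustering. ICML 2017.
- [Mey01] Meyerson. Online facility location. FOCS 2001.
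- [MT07] McSherry, Talwar. Mechanism design via differential privacy. FOCS 2007.
- [NCX21] Nguyen, Chaturvedi, Xu. Differentially private $k$-means via exponential mechanism and max cover. AAAI 2021.
- [PTU24] Peter, Tsfadia, Ullman. Smooth lower bounds for differentially private algorithms via padding-and-permuting fingerprinting codes. COLT 2024.
- [Tro12] Tropp. User-friendly tail bounds for sums of random matrices. FoCM 2012.
- [WZZ23] Woodruff, Zhong, Zhou. Near-optimal $k$-clustering in the sliding window model. NeurIPS 2023.
- [Zha02] Zhang. Covering number bounds of certain regularized linear function classes. JMLR 2002.

## A Additional Background and Missing Proofs from §2

### A.1 Consistent Clustering: Proof of Theorem 4

Index time by insertions, and let $A_t$ be $\alpha$ times the optimum after $t$ insertions. This sequence is nondecreasing. Let $\eta$ be a sufficiently small constant multiple of $\zeta/\log2m$.

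A *solution* is a $k$-tuple of centers together with an assignment of points to them, not necessarily to the nearest. Its *floor* is the least cost of that assignment over all placements of the centers. Merging clusters or adding points cannot decrease the floor.

We maintain solutions $C_t$ with cost $c_t$ and floor $b_t$, starting from an arbitrary $C_0$. Let $\ell$ be the largest power of two dividing $t$, and let $s=t-\ell$. We construct $C_t$ from $C_s$ by changing $O(\eta^{-2p-1}\ell)$ centers, so that
$$c_t\le\min\{A_t,b_t\}+O(\eta)\,h(t)A_t.\tag{3}$$
Here $h(t)=h(s)+1$ is the number of ones in the binary expansion of $t$. In particular, $c_t\le(1+\zeta)A_t$, and we may assume $c_s\le2A_t$ in the induction.

This also gives the consistency bound. The order $0,1,\dots,m$ is a preorder traversal of the tree with edges $(s,t)$. So the total number of changes is at most twice the sum over tree edges, which is $O(\eta^{-2p-1}m\log2m)$.

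At time $t$, run the solver. Replace each of its centers by a $(1+\eta)$-approximate best center for its cluster, if that is an improvement. This is a convex minimization problem. The resulting solution $V$ has cost
$$c_V\le\min\{A_t,\mathrm{floor}(V)\}+\eta A_t.$$
For a center $u$ of $C_s$, let $\theta(u)$ be its distance to the nearest other entry of $C_s$. Call $u$ *loose* if $\mathrm{dist}(u,V)\ge\eta^2\theta(u)$. Let $f$ be the number of loose centers.

**Case 1: $f\ge\eta^{-2p-1}\ell$.** If $x$ is assigned to a loose center $u$, then $\theta(u)\le\eta^{-2}(\|x-u\|+\mathrm{dist}(x,V))$. Consider the cost of moving the whole cluster of $u$ to the nearest other center. Summed over loose centers, these costs are $O(\eta^{-2p})(c_s+c_V)=O(\eta^{-2p})A_t$.

The nearest-neighbor digraph has out-degree one, so it is 3-colorable. From a color class with at least $f/3$ loose centers, take the $\ell$ loose centers that are cheapest to move. Their destinations lie outside this class. Merge their clusters into their destinations, at total cost $(3\ell/f)\,O(\eta^{-2p})A_t=O(\eta)A_t$. Use the freed centers for the $\ell$ new points. Since $b_t\ge b_s$ and $A_t\ge A_s$, (3) follows.

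**Case 2: $f<\eta^{-2p-1}\ell$.** The open balls of radius $\eta\theta(u)$ around the $k-f$ other centers are disjoint, and each contains an entry of $V$. So at least $k-2f$ of them contain exactly one entry $v$. This gives pairs $(u,v)$ with $\|u-v\|<\eta^2\theta(u)$. Discard the at most $\ell$ pairs in which $v$ serves a new point.

Form $C_t$ from $V$ by replacing $v$ with $u$ in each remaining pair, keeping the assignment. It differs from $C_s$ in at most $2f+\ell$ centers, and $b_t=\mathrm{floor}(V)$. For the analysis, form $C'$ from $C_s$ by the opposite replacements. Its cost is at least $b_s$.

Let an old point $x$ be assigned to $u_0$ in $C_s$ and to $v_0$ in $V$. If $(u_0,v_0)$ is a remaining pair, the two costs of $x$ are exchanged. Otherwise, each remaining pair $(u,v)$ containing $u_0$ or $v_0$ satisfies $\|u_0-v_0\|\ge\eta\theta(u)$. Indeed, if $u=u_0$, then $v_0$ is outside the ball of $u$. If $v=v_0$, then $\|u_0-v_0\|\ge(1-\eta^2)\theta(u)$. So each of the two centers moves by at most
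$$\eta\|u_0-v_0\|\le\eta(\|x-u_0\|+\|x-v_0\|).$$
In either case, the sum of the two costs of $x$ grows by a factor of at most $1+O(\eta)$. New points are unaffected. Thus $c_t+b_s\le(1+O(\eta))(c_V+c_s)$, which gives
$$c_t\le c_V+(c_s-b_s)+O(\eta)A_t.$$
This proves (3). ∎

### A.2 Tools from Differential Privacy

*Proof of Lemma 6.* Fix the data-independent coins. A simulator that runs the adversary knows every submitted point, including the candidate challenge point, so it can compute every record. It answers by itself all calls that the challenge record would not enter, since their inputs are the same in both worlds. It forwards the other calls, at most $J$, each on a pair of neighboring inputs. The view is thus a post-processing of a $J$-fold adaptive composition [DRV10]. Averaging over the coins preserves the guarantee. ∎

The next observation follows [GKK+24].

**Lemma 16.** *Suppose $\Pr[\mathcal M(S+x)\in O]\le e^2\Pr[\mathcal M(S)\in O]+\delta$ for all $S,x,O$. Then running $\mathcal M$ after retaining each record independently with probability $q=\varepsilon/7$ is $(\varepsilon,\delta)$-DP.*

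*Proof.* Let $v$ and $v'$ be the probabilities of $O$ for the subsampled mechanism on $S$ and $S+x$. Conditioning on whether $x$ is retained gives $(1-q)v\le v'\le(1+7q)v+\delta$. ∎

### A.3 Dense Balls: Proof of Lemma 5

We use the 1-Cluster theorem of [GKM20], in the form stated in [CDG+26, Appendix A].

**Theorem 17 (DP 1-Cluster).** *Given at most $n$ points of $U$, a target $\tau_0$ and a minimum radius $\rho\ge n^{-O(1)}$, an $(\varepsilon,\delta)$-DP algorithm returns, with probability $1-\gamma$, a ball containing at least $\tau_0-\tilde O(\sigma)$ points. Its radius is at most $2\max\{\rho,r^*\}$, where $r^*$ is the least radius of a ball containing $\tau_0$ points. Its time is polynomial in the bound on the input size, $d$ and $\log(1/\rho)$.*

Put $I=\lceil\log_2(2/\gamma)\rceil$, $q=\varepsilon/(7I)$ and $\tau=\lceil6\tau_0/q\rceil$, where $\tau_0=\tilde O(\varepsilon\sigma)$ is a sufficiently large integer. Output the union of $I$ independent trials of the following procedure.

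1. Retain each point with probability $q$.
2. Draw a Johnson–Lindenstrauss map $\Pi$ to $m=O(\log N)$ dimensions [Ach03]. Let $G(x)$ be the set of points of the grid $(\rho/\sqrt m)\mathbb Z^m$ within $5\rho$ of $\Pi x$. By volume, $|G(x)|=2^{O(m)}=N^{O(1)}$.
3. Draw a pairwise independent hash function $h$ from the grid points within $5\rho$ of $\Pi U$ to $[H]$, where $H=N^{O(1)}$ is sufficiently large.
4. For $i=1,\dots,H$, let $T_i$ consist of the remaining points $x$ with $i\in h(G(x))$. Test whether $|T_i|+\mathrm{Lap}(1)\ge2\tau_0$. If so, run 1-Cluster on the earliest $\min\{\tau_0,|T_i|\}$ points of $T_i$, output its center projected onto $U$, and delete all of $T_i$.

Adding a point to $T_i$ changes the truncated input by at most one addition and one removal. Running 1-Cluster with parameters $(1/2,\delta/(3I))$ therefore makes it $(1,\delta/I)$-DP as a function of $T_i$. The resource bounds are immediate.

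**Privacy.** Fix $\Pi$ and $h$, and compare step 4 with and without an extra point $x$, along the same history of test outcomes and centers. The history determines which of the other points remain.

A failed test is no more likely with $x$ present. At most one passed test has $x\in T_i$, since it deletes $x$. At that test, the probability of passing grows by a factor of at most $e$, and the subsequent center is $(1,\delta/I)$-DP. The histories ending in this passed test are disjoint, so their additive terms sum to at most $\delta/I$. All other steps have identical laws.

Step 4 thus satisfies the hypothesis of Lemma 16, and each trial is $(\varepsilon/I,\delta/I)$-DP.

**Size and coverage.** By Chernoff and union bounds, with probability $1-\gamma/2$ the following hold in all trials:

- All noise values are smaller than $\tau_0$ in magnitude.
- All 1-Cluster calls succeed, with a ball containing at least one input point.
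- At most $2q|S|+\tau_0/2$ points are retained.
- Every ball $\mathcal B(x_0,2\rho)$ with $x_0\in S$ that contains $\tau$ points retains at least $3\tau_0$ of them.

Each output deletes at least $\tau_0$ points. So a trial has at most $\lfloor2q|S|/\tau_0+1/2\rfloor\le4q|S|/\tau_0=O(|S|/\tau)$ outputs.

In each trial, with probability at least $1/2$, the map $\Pi$ preserves all distances in $S$ within a factor of two and $h$ is injective on $\bigcup_{x\in S}G(x)$. With probability $1-\gamma/2$ some trial has both properties. In that trial, each $T_i$ has diameter at most $20\rho$.

Suppose $\mathcal B(c,\rho)$ contains $\tau$ points of $S$, and let $x_0$ be one of them. Let $Q$ be the retained points in $\mathcal B(x_0,2\rho)$, so $|Q|\ge3\tau_0$. A grid point $z$ within $\rho$ of $\Pi x_0$ belongs to $G(x)$ for all $x\in Q$. Either a point of $Q$ is deleted before test $h(z)$, or that test passes. So some deleted set $T_i$ meets $Q$. Its center is within $40\rho$ of a point of $T_i$, and hence within $(40+20+2+1)\rho$ of $c$. ∎

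## B Missing Proofs from §3

### B.1 The Efficient Refiner: Proof of Lemma 12(1)

Put $\eta=\xi^2$ and $h=\lceil k/\eta^2\rceil$. Let $\ell$ be the least even integer with $\ell\ge\log_2(k+1)$, and let $m=\lceil\ell/\eta^4\rceil$. For $x\in S$, write $z=(x-u(x))/r$, so that $\|z\|\le1$. Let $\Sigma=\sum_{x\in S}zz^\top$. Steps 1 and 3 each use half of the privacy budget. We first assume $d\ge m$.

**Step 1: a private subspace.** We find an orthogonal projection $P$ of rank at most $K+h$, whose range contains $R$, such that
$$\mathbb E\,\|(I-P)\Sigma(I-P)\|\le O(|S|/h)+\tilde O(\sigma).\tag{4}$$
Its range is spanned by $R$ and the top $h$ eigenvectors of a private matrix $\tilde\Sigma$. If $h\ge d$, take $P=I$.

For $\delta>0$, let $\tilde\Sigma=\Sigma+G$, where $G$ is symmetric Gaussian noise with $\mathbb E\|G\|=\tilde O(\sigma)$ [DTTZ14]. For a unit vector $v$ in the kernel of $P$, Weyl's inequality gives
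$$v^\top\Sigma v\le\lambda_{h+1}(\tilde\Sigma)+\|G\|\le|S|/h+2\|G\|.$$

For $\delta=0$, spectral error $O(d/\varepsilon)$ is known [dN25]. We give a short argument for the bound in expectation, combining Wishart noise [JXZ16] with Lemma 16. Subsample at rate $q=\Theta(\varepsilon)$ to obtain $\Sigma'$. Let $\tilde\Sigma=\Sigma'+GG^\top$, where $G$ is a standard Gaussian $d\times(d+1)$ matrix. The density of $GG^\top$ is proportional to $e^{-\mathrm{tr}(\cdot)/2}$ on the positive definite cone. Adding $zz^\top$ to $\Sigma'$ therefore increases the output density by a factor of at most $e^{1/2}$, and Lemma 16 gives privacy.

For $v$ as above, $v^\top\Sigma'v\le\lambda_{h+1}(\tilde\Sigma)\le\mathrm{tr}(\Sigma')/h+\|G\|^2$. The right side has expectation at most $q|S|/h+O(d)$.

If $b\sim\mathrm{Ber}(q)$, then $\mathbb E\,e^{(q/2-b)zz^\top}\preceq I$, because $1-e^{-s}\ge s/2$ on $[0,1]$. For independent symmetric matrices, $\mathbb E\,\mathrm{tr}\exp\sum X_i\le\mathrm{tr}\exp\sum\log\mathbb E e^{X_i}$ [Tro12, Lemma 3.4]. Hence $\mathbb E\lambda_{\max}(q\Sigma/2-\Sigma')\le\ln d$. Adding the two bounds and multiplying by $2/q$ proves (4).

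**Step 2: cells.** Write $w=Pz$. Draw an $m\times d$ matrix $\Pi$ with independent $N(0,1/m)$ entries. Let $\phi(w)$ be the nearest point to $\Pi w$ in a fixed $\eta^2$-net of the unit ball of $\mathbb R^m$. The *cell* of $x$ is the triple
$$\big(u(x),\ \lfloor\|z\|^2/\eta\rfloor,\ \phi(w)\big).$$
There are $H\le K(2k)^{\zeta^{-O(1)}}$ possible cells. Let $\mu$ be the mean of $w$ over the cell of $x$, and put $v(x)=w-\mu$.

Fix an anchor $u$ with at least one point. Let $x,x'$ be independent uniform choices among its points, and define
$$\Gamma_u=\big(\mathbb E_{x,x'}\langle v(x),v(x')\rangle^\ell\big)^{1/(2\ell)}.$$
For every unit vector $a$, Cauchy–Schwarz for tensors gives
$$\mathbb E_x\langle v(x),a\rangle^\ell=\langle\mathbb E_xv(x)^{\otimes\ell},a^{\otimes\ell}\rangle\le\|\mathbb E_xv(x)^{\otimes\ell}\|=\Gamma_u^\ell.$$
Consequently, simultaneously for all $a_0,\dots,a_k$ of norm at most one,
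$$\mathbb E_x\max_i|\langle v(x),a_i\rangle|\le(k+1)^{1/\ell}\Gamma_u\le2\Gamma_u.\tag{5}$$

We claim that $\mathbb E_\Pi\Gamma_u=O(\eta)$. For fixed $w$ in the unit ball, chi-square moment bounds show that $\|\Pi w\|^2-\|w\|^2$ has $L^{2\ell}$ norm $O(\sqrt{\ell/m})=O(\eta^2)$. The same bound holds for $\|\phi(w)-\Pi w\|$, which is at most $\eta^2+(\|\Pi w\|-1)_+$. By polarization and Hölder's inequality, for each fixed pair $x,x'$ the quantity
$$D(x,x')=\langle w,w'\rangle-\langle\phi(w),\phi(w')\rangle$$
has $L^\ell$ norm $O(\eta^2)$ over $\Pi$.

Since $\phi$ is constant on cells, subtracting cell averages from $D$ in both arguments gives exactly $\langle v(x),v(x')\rangle$. For fixed $\Pi$, each subtraction at most doubles the $L^\ell$ norm over $(x,x')$. Thus $\mathbb E_\Pi\Gamma_u^{2\ell}\le O(\eta^2)^\ell$, and Jensen's inequality proves the claim.

**Step 3: synthetic points.** We first describe the noiseless version. Let $\theta$ be uniform on $\{\pm m^{-1/2}\}^m\times\{0\}^{d-m}$. A cell with anchor $u$, second coordinate $j$ and mean $\mu$ is represented by
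$$y=u+rz',\qquad z'=\mu+s\theta,\qquad s=\sqrt{(j\eta-\|\mu\|^2)_+},$$
with $y$ then projected onto $U$. Note that $\|z'\|\le2$. The distribution $\nu_u$ mixes the cells of $u$ in proportion to their counts.

In the private version, we add Laplace noise to the count and the sum of $w$ in every possible cell, using an orthonormal basis of the range of $P$. The $\ell_1$ sensitivity is at most $b=1+\operatorname{rank}P$. We raise noisy counts to at least one, and project noisy means onto the unit ball. The total support has size at most $H2^m$, so the resource bounds hold.

**Error without noise.** Couple each $x$ with the point $y$ of its cell, before projection. Below, "average" means over $x\in S$ and $\theta$. We have
$$z-z'=(I-P)z+v(x)-s\theta.$$
Both $\|z\|^2$ and $\|\mu\|^2+s^2$ lie in $[j\eta,(j+1)\eta]$. Hence $|\|z\|^2-\|z'\|^2|\le\eta+2|\langle\mu,\theta\rangle|$, which has average $O(\eta)$.

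Fix $C$. Only centers with $\|c-u\|\le2r/\zeta$ affect $g_{C,r}$ on $\mathcal B(u,2r)$. Call these centers *relevant* to $u$, and write $a=(c-u)/r$. We bound the average of $\max_a|\langle z-z',a\rangle|$ term by term.

- Since $Pu=u$, the vector $(I-P)a=(I-P)c/r$ does not depend on $u$. There are therefore only $k$ such vectors over all anchors, each of norm at most $2/\zeta$. By Cauchy–Schwarz, the first term contributes at most $(2/\zeta)\big(k\|(I-P)\Sigma(I-P)\|/|S|\big)^{1/2}$.
- By (5), the second term contributes at most $4/\zeta$ times the average of $\Gamma_{u(x)}$.
- By the subgaussian maximal inequality, the third term contributes $O(\zeta^{-1}\sqrt{\log(2k)/m})$.

None of these bounds depends on $C$. By (4) and the claim, their sum has expectation $O(\eta/\zeta)$ once $B$ exceeds a threshold $\tilde O(k\sigma)/\eta^2$. Moreover,
$$|g_{C,r}(x)-g_{C,r}(y)|\le p\zeta\max_a\big|\|z-a\|^2-\|z'-a\|^2\big|^{1/2}.$$
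Expand the squares and apply Jensen's inequality. The supremum over $C$ of the average of the left side then has expectation $O(\sqrt\eta)=O(\xi)$.

It remains to account for the projection onto $U$. Since $\|x\|\le1/2$,
$$\mathrm{dist}(y,U)\le(\|y\|^2-\|x\|^2)_+\le2r|\langle u,z'-z\rangle|+r^2\big|\|z'\|^2-\|z\|^2\big|.$$
As $\langle u,(I-P)z\rangle=0$, the same estimates bound the expected average by $O(\eta r)$. The projection therefore changes $g_{C,r}$ by $O(\eta)$ on average.

**Effect of noise.** In one cell, the expected total magnitude of the noise is $O(b^2/\varepsilon)$. For a cell with $n_0>0$ points, $n_0\|\tilde\mu-\mu\|$ is at most a constant times that magnitude. Indeed, if the count error exceeds $n_0/2$, use $\|\tilde\mu-\mu\|\le2$. Otherwise the noisy denominator is at least $n_0/2$.

Take $B\ge Hb^2/(\varepsilon\eta^2)$. The expected average of $\|\tilde\mu-\mu\|$ is then $O(\eta^2)$. Since $|\tilde s-s|\le\sqrt{2\|\tilde\mu-\mu\|}$, the synthetic points move by $O(\eta r)$ on average. Noisy mixture weights change $\mathrm{err}$ by at most twice the total count error, whose expectation is $O(H b/\varepsilon)=O(\eta B)$. Thus $\mathbb E\,\mathrm{err}=O(\xi)B$, with the stated threshold.

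Finally, if $d<m$, take $P=\Pi=I$, use a net in $\mathbb R^d$, and set $s=0$. Then $\|z-z'\|\le2\eta^2$ without noise, and the noise analysis is unchanged. ∎

### B.2 The Refiner with Nearly Optimal Threshold: Proof of Lemma 12(2)

For each anchor, take a $\xi r$-net $\Omega_u$ of $U\cap\mathcal B(u,r)$ with $\ln|\Omega_u|=O(d\log(1/\xi))$, obtained by projecting a grid. Round each $x$ into $\Omega_{u(x)}$. This changes $\mathrm{err}$ by $O(\xi)B$.

Start with each $\nu_u$ uniform on $\Omega_u$. Perform $T=\lceil d\xi^{-2}\ln(1/\xi)\rceil$ rounds of the following.

1. Draw a fresh matrix $\Pi$ with independent entries $\pm m^{-1/2}$ and $m=O(\xi^{-2}\log(k/\xi))$ rows. It preserves the norm of any fixed vector within $1\pm\xi$ with probability $1-\xi/k$ [Ach03], and $\|\Pi\|\le\sqrt d$.
2. Let $Q$ consist of the functions $f(y)=\pm\min\{1,\zeta\,\mathrm{dist}(\Pi y,C')/r\}^p$, where $C'$ is a $k$-tuple from a $\xi r$-net of $\mathcal B(0,\sqrt d)\subset\mathbb R^m$. Then $\ln|Q|=\tilde O(k)\xi^{-O(1)}$.
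3. Select $f\in Q$ by the $\varepsilon_0$-DP exponential mechanism [MT07], using the sensitivity-one score $\mathrm{sc}(f)=\sum_{x\in S}(f(x)-\nu_{u(x)}(f))$.
4. Multiply each $\nu_u$ by $e^{\xi f}$ and normalize it.

Keep the distributions from the start of a uniformly random round. Composition [DRV10] gives privacy with $\varepsilon_0=\varepsilon/T$ for $\delta=0$, and with $\varepsilon_0=\Theta(\varepsilon/\sqrt{T\log(1/\delta)})$ otherwise.

**The selected scores are small.** The potential $\Phi=\sum_{x\in S}\ln(1/\nu_{u(x)}(x))$ is nonnegative and starts at $O(|S|d\log(1/\xi))$. Hoeffding's lemma gives $\ln\nu_u(e^{\xi f})\le\xi\nu_u(f)+\xi^2$. Each round therefore decreases $\Phi$ by at least $\xi\,\mathrm{sc}(f)-\xi^2|S|$. So the average selected score is at most $O(\xi)B$.

**The selected scores bound the error.** In a given round, fix a set $C$ attaining the current error, before $\Pi$ is drawn. Round $\Pi C$ to the net to get a nonnegative $f\in Q$. For each fixed $y$, all its distances to $C$ are preserved with probability $1-\xi$. Hence $\mathbb E_\Pi|f(y)-g_{C,r}(y)|=O(\xi)$.

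As $Q$ contains both $f$ and $-f$, the expected maximum score is at least $\mathrm{err}-O(\xi)B$. The exponential mechanism loses $O(\ln|Q|/\varepsilon_0)$ in expectation. This is $O(\xi)B$ when
$$B\ge\frac{\ln|Q|}{\varepsilon_0\xi}=\tilde O(k\sigma)\xi^{-O(1)}.$$
Averaging over rounds gives $\mathbb E\,\mathrm{err}=O(\xi)B$.

**Support and resources.** Replace each $\nu_u$ by the empirical distribution of $O(kd\xi^{-2}\log(n/\xi))$ independent draws. By Hoeffding's inequality and a $\xi r$-net over center sets, this adds $O(\xi)B$ to the expected error.

During the rounds, each $\nu_u$ is determined by the list of selected functions. All sums and draws can therefore be computed by enumerating grids, in polynomial space and exponential time. ∎

### B.3 Thinning: Proof of Lemma 14

Let $a_1=\Theta(\log(KLn'/\gamma))$ and $a_2=\Theta(k\xi^{-4}a_1)$ be sufficiently large, and put $m_j=a_j/\xi^2$ for $j=1,2$.

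Suppose the $i$th point $y_i$ has weight $\omega_i$. Let $V_i$ and $V_i'$ be the weights so far of its ring and its scale, including $\omega_i$. Set
$$w_i=\max\{1,\lfloor\min\{V_i/m_1,V_i'/m_2\}\rfloor\}.$$
With probability $\omega_i/w_i$, insert $y_i$ with multiplicity $w_i$.

**Size.** We have $1/w_i\le\min\{1,2m_1/V_i\}+\min\{1,2m_2/V_i'\}$. Comparing with an integral, the insertion probabilities sum to $O((Km_1+Lm_2)\log 2n')$. The size bound follows from (1).

**One predictable sequence.** Let $D_i=w_i\mathbf 1[y_i\text{ is inserted}]-\omega_i$. It has conditional mean zero, magnitude at most $w_i$, and conditional variance at most $\omega_iw_i$.

Let $f_i\in[0,1]$ vanish outside scale $r$ and be determined before the $i$th coin is tossed. For each power of two $V\in[1,2n']$, restrict to indices with $V'_i\le V$. The increments $f_iD_i$ are then bounded by $b=1+V/m_2$, and their total variance is at most $Vb$. Freedman's inequality bounds all partial sums by $O(\xi V+a_2/\xi)$. So, except with probability $O(e^{-a_2}\log 2n')$, at all times
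$$\Big|\sum_if_iD_i\Big|=O(\xi Y(r)+a_2/\xi).\tag{6}$$

Apply the same argument with $a_1,m_1$ to the indicator of the $j$th ring to appear, for each $j\le K$. This gives condition 1 of Lemma 10 with $\Delta=O(Ka_1/\xi)$.

**All center sets.** We approximate every sequence $(g_{C,r}(y_i))_i$ by one of a small, fixed family of predictable sequences. This combines the perceptron covering argument [Zha02] with the encoding of a learner by its mistakes [BPS09].

Consider only points of scale $r$, and rescale so that $r/\zeta=1$. For one center $c$, we predict $\min\{1,\|y_i-c\|^2\}$ as follows. Record the first index $i_0$ with $\|y_{i_0}-c\|\le1$, if there is one. Before that index, predict $1$. From then on, use $y_{i_0}$ as the origin, and predict $1$ whenever $\|y_i\|>2$. These predictions are exact. For the other points,
$$\|y_i-c\|^2=\|y_i\|^2+\langle\psi_i,v^*\rangle,\qquad\psi_i=(y_i,1),\quad v^*=(-2c,\|c\|^2),$$
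where $\|\psi_i\|^2\le5$ and $\|v^*\|^2\le5$.

Maintain a vector $v$, initially zero. While $|\langle\psi_i,v^*-v\rangle|>\xi^2$, add $\pm(\xi^2/5)\psi_i$ to $v$, with the sign of this inner product, and record the index and the sign. Then predict $\|y_i\|^2+\langle\psi_i,v\rangle$, clipped to $[0,1]$. Each correction decreases $\|v^*-v\|^2$ by at least $\xi^4/5$, so there are at most $25/\xi^4$ corrections.

There are thus $(2n')^{O(\xi^{-4})}$ possible recorded lists. A fixed list determines its $i$th prediction from $y_1,\dots,y_i$ alone, without reference to $c$. Each $k$-tuple of lists defines a predictable sequence $f_i$, namely the minimum prediction raised to the power $p/2$. For every realized stream and every $C$, some tuple satisfies $|f_i-g_{C,r}(y_i)|\le p\xi$ for all $i$ of scale $r$.

By the choice of $a_2$, a union bound gives (6) for all scales, all tuples, and the indicator of each scale. The last of these shows $\tilde X(r)=O(Y(r)+a_2/\xi)$. Replacing $f_i$ by $g_{C,r}(y_i)$ changes the sum in (6) by at most $p\xi(Y(r)+\tilde X(r))$. Hence condition 2 of Lemma 10 holds with $\Delta=O(a_2/\xi)$, and that lemma completes the proof. ∎
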